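# Local Support Vector Machines: Sharp Conditions for Pointwise Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganti and Gray proved that a local linear support vector machine (LLSVM) eventually returns the Bayes label at a test point if the distribution is smooth and the regularization $\lambda$ and bandwidth $\sigma$ vanish with $n\lambda^2\sigma^{4d}/\ln^{1+\theta}n\to\infty$. We remove the smoothness assumption and every restriction on $\lambda$, and we give a necessary and sufficient condition on a vanishing bandwidth. The threshold lies at $n\sigma^d\asymp\ln\ln n$. We compute its constant and the exact exponent of the error probability. We also prove global Bayes consistency for all distributions with a density, which Ganti and Gray left open, and we obtain the minimax rate for Hölder regression functions. Both global results hold uniformly in $\lambda$.

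## 1 Introduction

In binary classification one observes i.i.d. pairs $(x_1,y_1),\dots,(x_n,y_n)$ in $\mathbb R^d\times\{-1,1\}$ and must label a test point $x_0$. A local support vector machine (LSVM) [2, 3] does this by fitting a large margin classifier to the observations near $x_0$. It has two parameters: the radius $\sigma$ of the neighbourhood and the regularization $\lambda$.

Ganti and Gray [1] analysed the linear version. Their main theorem assumes a marginal density, a differentiable regression function and two local conditions on the marginal. It gives eventual agreement with the Bayes classifier at $x_0$ when
$$\lambda\to0,\qquad \sigma\to0,\qquad n\lambda^2\sigma^{4d}/\ln^{1+\theta}n\to\infty\quad\text{for some }\theta>0. \tag{1}$$
This forces $\lambda\gg n^{-1/2}$ and $n\sigma^d\gg n^{3/4}$, so it excludes both light regularization and small neighbourhoods. We determine which conditions are really needed.

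- Theorem 1 (Section 3) shows that $\liminf n\sigma^d/\ln\ln n>1/I_0$ suffices, simultaneously for all $\lambda>0$ and with no smoothness. The constant $I_0$ is explicit and is the best possible at noisy points. Corollary 3 gives a necessary and sufficient condition for arbitrary vanishing bandwidths.
- The same theorem gives the exact exponent of the error probability. The regularization affects it only through the limit of $\lambda/\sigma^2$, and stops affecting it beyond a finite critical value (Proposition 2).
- Theorem 11 (Section 4) is a finite sample bound for arbitrary marginals and bounded weights. Under the assumptions of [1], it replaces (1) by $\sigma\to0$ and $n\sigma^d/\ln n\to\infty$.
- Theorem 12 (Section 4) gives strong global consistency when $\sigma\to0$ and $n\sigma^d\to\infty$, together with a rate of convergence.

## 2 Formulation of LLSVMs and LSVMs

We use the formulation of [1]. Let $\bar x=(x,1)$, let $L(t)=\max\{1-t,0\}$, and let $K$ be a smoothing kernel. The LLSVM at $x_0$ is
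$$\hat w=\arg\min_{w\in\mathbb R^{d+1}}\ \frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^nL(y_i\langle w,\bar x_i\rangle)K(x_i,x_0,\sigma), \tag{2}$$
and it predicts the sign of $\langle\hat w,\bar x_0\rangle$. An LSVM uses the feature map $\phi(x)$ of a Mercer kernel in place of $\bar x$.

Let $\eta(x)=\mathbb P[y=1\mid x]$. When $\eta(x_0)\ne1/2$, we say that the LLSVM *errs* at $x_0$ if $(2\eta(x_0)-1)\langle\hat w,\bar x_0\rangle\le0$, and that it is *correct* otherwise. A zero score thus counts as an error, as in the 0-1 loss of [1].

**Related Work.** The closest result is Theorem 1 of [1]. Hable [4] proved universal risk consistency for suitably regularized kernel methods trained on nearest neighbours. For SVMs trained on a collection of regions, Köhler [5] proved $L_p$ and risk consistency, and Blaschzyk and Steinwart [6] obtained classification rates. These results concern integrated errors and do not give almost sure correctness of (2) at a given point.

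More is known for local averages. Devroye and Penrod [7] gave necessary and sufficient bandwidth conditions for pointwise consistency of kernel density estimates. Deheuvels and Mason [8] described empirical processes at the $\ln\ln n$ scale through Poisson large deviations. Mokkadem, Pelletier and Thiam [9] proved large deviation principles for kernel regression. Our two probabilistic lemmas follow this line of work and use standard large deviation methods [10]. The new part is the analysis of the minimizer of (2), uniformly in $\lambda$, and the identification of the most likely way for it to err.

**Notation.** $\mathbb B(x,\sigma)$ is a closed ball, $\mathbb B=\mathbb B(0,1)$, and $V$ is the volume of $\mathbb B$. We write $\nu(h)=\int h\,d\nu$. Let $Q=\mathrm{Id}+x_0x_0^T$ and let $\omega$ be its smallest eigenvalue, so $\omega=1$ if $d\ge2$ and $\omega=1+x_0^2$ if $d=1$. Events that quantify over $\lambda$ or $\sigma$ are built from projections of Borel sets, and we measure them with the completed probability.

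## 3 Pointwise Consistency of LLSVMs

We make two assumptions.

- **B1.** $K(x,x_0,\sigma)=\sigma^{-d}k((x-x_0)/\sigma)$. Here $k$ is a nonincreasing function of $\|u\|$ with $\int k=1$. It is continuous on $\mathbb B$, positive in the interior of $\mathbb B$, and zero outside $\mathbb B$.
- **B2.** The marginal has a density $p$, and $x_0$ is *regular*: it is a Lebesgue point of $p\eta$ and of $p(1-\eta)$, with $p(x_0)>0$ and $\eta(x_0)\neq1/2$.

The rectangular and Epanechnikov kernels satisfy B1. By Lebesgue's differentiation theorem, under any marginal with a density, almost every point with $\eta\ne1/2$ is regular.

Put $p_0=p(x_0)$, $\eta_0=\max\{\eta(x_0),1-\eta(x_0)\}$ and $\psi(z)=\eta_0e^{-z}+(1-\eta_0)e^z$. For $r,\tau\in[0,\infty)$ define
$$\Psi_r(s,t)=p_0\int_{\mathbb B\cap\{ru_1<1\}}\Big[1-e^{tk(u)u_1}\psi(sk(u))\Big]du,\qquad J_\tau(r)=\sup_{s,t\in\mathbb R}\{\tau rt+\Psi_r(s,t)\}.$$
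The *error exponents* are
$$I_\tau=\inf_{r\ge0}J_\tau(r),\qquad I_\infty=\sup_{s}\Psi_0(s,0).$$
The function $\Psi_r$ is concave. By the symmetry of $k$ we have $\partial_t\Psi_r(s,0)\ge0$, with equality when $r\le1$. So the supremum may be restricted to $t\ge0$, and $J_\tau(0)=I_\infty$. It follows that $I_\tau$ is nondecreasing on $[0,\infty]$.

For a bandwidth sequence $(\sigma_n)$ put
$$m_\ell=\min_{2^\ell\le n<2^{\ell+1}}n\sigma_n^d,\qquad \gamma=\inf\Big\{z>0:\sum_\ell e^{-zm_\ell}<\infty\Big\}\in[0,\infty].$$
If $n\sigma_n^d/\ln\ln n\to c\in[0,\infty]$, then $\gamma=1/c$. If $c$ is only the lower limit, then $\gamma\le1/c$.

**Theorem 1.** *Assume B1 and B2, and let $\sigma_n\to0$ be deterministic.*

*(i) If $\gamma<I_0$, there is $\bar\sigma>0$ such that almost surely, for all large $n$, the LLSVM is correct at $x_0$ for every $\lambda>0$ and every $\sigma\in[\sigma_n,\bar\sigma]$. Whenever $n\sigma_n^d\to\infty$, the probability that it errs at bandwidth $\sigma_n$ for some $\lambda>0$ is at most $\exp(-(I_0-o(1))n\sigma_n^d)$.*

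*(ii) If $\eta_0<1$ and $\gamma>I_\infty$, then almost surely there are infinitely many $n$ at which the LLSVM with bandwidth $\sigma_n$ errs for every $\lambda>0$.*

*(iii) Let $\eta_0<1$, and let $\lambda_n>0$ be deterministic with $\omega\lambda_n/\sigma_n^2\to\tau\in[0,\infty]$. Almost surely, the LLSVM with parameters $(\lambda_n,\sigma_n)$ errs finitely often if $\gamma<I_\tau$, and infinitely often if $\gamma>I_\tau$. Whenever $n\sigma_n^d\to\infty$,*
$$\lim_{n\to\infty}\frac1{n\sigma_n^d}\ln\mathbb P[\text{the LLSVM errs at }x_0]=-I_\tau .$$

### 3.1 Discussion of Theorem 1

Part (i) allows $\lambda$ to depend on the data in any way, and allows $\sigma$ to do so within the stated interval. The next proposition, proved in Section 5, describes the exponents.

**Proposition 2.** *(a) We have*
$$\frac{p_0(2\eta_0-1)^2}{8k(0)}\le I_0\le I_\infty\le p_0V\Big(1-2\sqrt{\eta_0(1-\eta_0)}\Big).$$
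*For the rectangular kernel the last inequality is an equality, and $I_0\ge I_\infty/2$.*

*(b) If $\eta_0<1$, there is $\tau_c\in(0,\infty)$ such that $I_\tau<I_\infty$ for $\tau<\tau_c$ and $I_\tau=I_\infty$ for $\tau>\tau_c$.*

The number $I_\infty$ is the Chernoff exponent of the kernel rule $\operatorname{sgn}\sum_iy_iK(x_i,x_0,\sigma)$. So regularization is unnecessary for consistency. However, the LLSVM needs $\lambda$ at least of order $\sigma^2$ to match the error exponent of the kernel rule at a fixed noisy point.

**Corollary 3.** *Assume B1. Let $\sigma_n\to0$ and let $\lambda_n>0$ be arbitrary. The LLSVM is almost surely eventually correct at each regular point of each distribution with a density if and only if*
$$\sum_\ell e^{-zm_\ell}<\infty\quad\text{for all }z>0.$$
*Its error probability tends to zero at each such point if and only if $n\sigma_n^d\to\infty$.*

*Proof.* Sufficiency follows in both cases from Theorem 1(i), since $I_0>0$.

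If $\gamma>0$, take the uniform marginal on the unit cube and a constant $\eta>1/2$ so close to $1/2$ that $I_\infty<\gamma$. Then Theorem 1(ii) applies at every interior point.

If $n\sigma_n^d$ has a bounded subsequence, then along it $\mathbb B(x_0,\sigma_n)$ contains no observation with probability bounded away from zero. In that event $\hat w=0$. ∎

### 3.2 Overview of Proof of Theorem 1

The proof in [1] uses uniform stability, which deteriorates as $\lambda\to0$. We instead treat the score as a function of a rescaled empirical measure. There are three steps.

1. Lemmas 4 and 5 remove $\lambda$. If the score has the wrong sign, moving $\hat w$ towards $\pm\bar x_0$ decreases its norm, so the penalty can be dropped from the optimality condition.
2. Lemmas 6 and 7 show that $I_\tau$ is the least entropy needed for a local sample to produce an error.
3. Lemmas 8 and 9 turn entropy into probability, and a blocking argument gives the almost sure statements.

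Flipping all labels replaces $\hat w$ by $-\hat w$, so we assume $\eta(x_0)>1/2$.

**Local coordinates.** Let $\mathcal Z=\mathbb B\times\{-1,1\}$. Functions on $\mathcal Z$ are extended by zero. Let $\mathcal M$ be the space of finite nonnegative measures on $\mathcal Z$ with the weak topology. It is metrized by
$$\operatorname{dist}(\nu,\nu')=\sup\{|\nu(h)-\nu'(h)|:\ |h|\le1,\ h\text{ is 1-Lipschitz in }u\},$$
and its closed subsets of bounded mass are compact. Define
$$\nu_{n,\sigma}(h)=\frac1{n\sigma^d}\sum_{i=1}^nh\Big(\frac{x_i-x_0}\sigma,y_i\Big),\qquad \rho_\sigma=\mathbb E\nu_{n,\sigma}.$$
By B2, as $\sigma\to0$ the measure $\rho_\sigma$ converges in total variation to $\rho$, which has constant density $p_0\eta_0$ on $\{y=1\}$ and $p_0(1-\eta_0)$ on $\{y=-1\}$.

To a vector $w$ associate the affine function $f_w(u)=\langle w,(x_0+\sigma u,1)\rangle=a+\langle b,u\rangle$. Then $a$ is the score at $x_0$, and
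$$\|w\|^2=\sigma^{-2}\big(\|b\|^2+(\sigma a-\langle b,x_0\rangle)^2\big). \tag{3}$$
Let $R_\nu(f)=\int k(u)L(yf(u))\,d\nu$, which is jointly continuous in $\nu$ and $f$. For $\nu\in\mathcal M$, let $w$ minimize $\frac\lambda2\|w\|^2+R_\nu(f_w)$. We call $f_w$ the *fit* and write $a(\nu,\lambda,\sigma)=f_w(0)$. Problem (2) is the case $\nu=\nu_{n,\sigma}$.

**Entropy.** Put $\Lambda(h)=\rho(e^h-1)$, $\Lambda_\sigma(h)=\rho_\sigma(e^h-1)$ and
$$H(\nu)=\sup_{h\in C(\mathcal Z)}\{\nu(h)-\Lambda(h)\}.$$
By bounded approximation in $L^1(\nu+\rho)$, the supremum may also be taken over bounded Borel functions. The function $H$ is nonnegative, convex and lower semicontinuous, and it vanishes only at $\rho$. Taking $h\equiv1$ shows that its sublevel sets are compact. We use two further facts.

- **(E1)** If $H(\nu)<\infty$ then $\nu\ll\rho$. If $\nu(A)=0$ then $H(\nu)\ge\rho(A)$. Both follow by taking $h=\pm c\mathbb 1_A$ and letting $c\to\infty$.
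- **(E2)** If $\nu=e^h\rho$ with $h$ bounded, then $H(\nu)=\nu(h)-\Lambda(h)$. This follows by pointwise maximization.

**Lemma 4.** *(a) Let $f=f_w$ be the fit for $(\nu,\lambda,\sigma)$, and let $g_\sigma(u)=1+\sigma\langle x_0,u\rangle/\|\bar x_0\|^2$. For all $c,\theta\in\mathbb R$,*
$$R_\nu(cg_\sigma+\theta f)-R_\nu(f)\ \ge\ \lambda(1-\theta)\|w\|^2-\lambda c\,f(0)/\|\bar x_0\|^2. \tag{4}$$
*In particular $R_\nu(f)+\lambda\|w\|^2\le R_\nu(0)$, and $f(0)\le0$ implies $R_\nu(f)\le R_\nu(g_\sigma)$.*

*(b) Let $\nu_j\to\nu$, and suppose that the fits $f_j$ for $(\nu_j,\lambda_j,\sigma_j)$ are unbounded in the supremum norm on $\mathbb B$. Then a subsequence of $f_j/\|f_j\|_\infty$ converges to some $\tilde f\ne0$ with $\nu\{\|u\|<1,\ y\tilde f(u)<0\}=0$.*

*Proof.* (a) By optimality, $-\lambda w$ is a subgradient of $w'\mapsto R_\nu(f_{w'})$ at $w$. The subgradient inequality at $w'=c\bar x_0/\|\bar x_0\|^2+\theta w$ is (4). The two consequences are the cases $(c,\theta)=(0,0)$ and $(1,0)$.

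(b) Pass to a subsequence on which $\|f_j\|_\infty\to\infty$ and the normalized fits converge. By (a), $\int k\,(-yf_j)_+\,d\nu_j\le R_{\nu_j}(0)$, which is bounded. Dividing by $\|f_j\|_\infty$ gives $\int k\,(-y\tilde f)_+\,d\nu=0$. ∎

**Lemma 5.** *Let $\mu\in\mathcal M$ be invariant under $u\mapsto-u$. Suppose that, for some $y^*\in\{-1,1\}$, it has a positive density on $\{y=y^*\}$ and $y^*\mu(ky)>0$. If $\nu_j\to\mu$, $\sigma_j\to0$ and $\lambda_j>0$, then $y^*a(\nu_j,\lambda_j,\sigma_j)>0$ for all large $j$.*

*Proof.* By symmetry let $y^*=1$. Suppose that $f_j(0)\le0$ along a subsequence. A nonzero affine function with $\tilde f(0)\le0$ is negative on a nonempty open subset of $\mathbb B$. So Lemma 4(b) shows that these fits are bounded.

Let $f=a+\langle b,u\rangle$ be a limit point. Then $a\le0$, and Lemma 4(a) gives
$$R_\mu(f)\le R_\mu(1)=\mu(k)-\mu(ky)<\mu(k).$$
But $L(z)\ge1-z$ and the symmetry of $\mu$ give $R_\mu(f)\ge\mu(k)-a\mu(ky)\ge\mu(k)$, a contradiction. ∎

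For $r\ge0$ and a unit vector $v$, put
$$A=\{(u,y)\in\mathcal Z:ry\langle v,u\rangle<1\},\qquad h_{s,t}(u,y)=\mathbb 1_A\,k(u)\,y\,(t\langle v,u\rangle-s).$$
Rotating $v$ to the first axis and substituting $u\mapsto-u$ on $\{y=-1\}$ gives
$$-\Lambda(h_{s,t})=\Psi_r(s,t). \tag{5}$$

**Lemma 6.** *Let $\nu_j\to\nu$ and $\sigma_j\to0$, and suppose that $\tau_j=\omega\lambda_j/\sigma_j^2$ satisfies $\liminf\tau_j\ge\tau\in[0,\infty]$. If $a(\nu_j,\lambda_j,\sigma_j)\le0$ for all $j$, then $H(\nu)\ge I_\tau$.*

*Proof.* Step 1: reduction to a zero score. By Lemma 5, $a(\rho,\lambda_j,\sigma_j)>0$ for large $j$. For fixed $j$, the fit is continuous along the segment $(1-\xi)\rho+\xi\nu_j$, because the minimizers are unique and bounded. So the score vanishes at some $\xi_j\in[0,1]$.

Along a subsequence $\xi_j\to\xi$, and convexity gives $H((1-\xi)\rho+\xi\nu)\le H(\nu)$. We may therefore assume that $f_j=\langle b_j,u\rangle$ for all $j$. We may also assume $H(\nu)<\infty$, so that $\nu\ll\rho$. By (3) and Lemma 4(a),
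$$\tau_j\|b_j\|^2\le\lambda_j\|w_j\|^2\le R_{\nu_j}(0)=O(1). \tag{6}$$

Step 2: unbounded slopes. If $(b_j)$ is unbounded, (6) forces $\tau=0$. By Lemma 4(b), $\nu$ vanishes on $\{\|u\|<1,\ y\tilde f(u)<0\}$ for a nonzero linear $\tilde f$. This set has $\rho$-measure $p_0V/2$, so $H(\nu)\ge p_0V/2$ by (E1). On the other hand,
$$I_0\le J_0(r)\le p_0\operatorname{Vol}(\mathbb B\cap\{ru_1<1\})\longrightarrow p_0V/2\quad\text{as }r\to\infty .$$

Step 3: bounded slopes. Otherwise we may assume $b_j\to rv$ with $r\ge0$ and $\|v\|=1$.

If $r=0$, passing to the limit in (4) shows that $0$ minimizes $c\mapsto R_\nu(c)$. Hence $\nu(ky)=0$, and the test functions $-sky$ give $H(\nu)\ge I_\infty\ge I_\tau$.

If $r>0$, then $\tau<\infty$ by (6). Put $f=r\langle v,u\rangle$. From (4) and (6),
$$R_\nu(c+\theta f)-R_\nu(f)\ge\tau(1-\theta)r^2\qquad(c\in\mathbb R,\ \theta\le1).$$
Since $\nu\{yf=1\}=0$, the left side is differentiable at $(c,\theta)=(0,1)$. Differentiating gives
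$$\int_Aky\,d\nu=0,\qquad\int_Aky\langle v,u\rangle\,d\nu\ge\tau r.$$
Thus $\nu(h_{s,t})\ge\tau rt$ for $t\ge0$. By (5), $H(\nu)\ge J_\tau(r)\ge I_\tau$. ∎

**Lemma 7.** *Let $\eta_0<1$, $\tau\in[0,\infty]$ and $z>I_\tau$. There is a measure $\mu=e^h\rho$, with $h$ bounded and $H(\mu)<z$, that has the following property. If $\nu_j\to\mu$, $\sigma_j\to0$ and $\omega\lambda_j/\sigma_j^2\to\tau$, then $a(\nu_j,\lambda_j,\sigma_j)<0$ for all large $j$. The measure obtained for $\tau=\infty$ has this property for arbitrary $\lambda_j>0$.*

*Proof.* Step 1: an optimal tilt. Let $\tau<\infty$. Choose $r$ with $J_\tau(r)<z$ and a unit vector $v$ with $Qv=\omega v$.

Near $u=0$ the set $A$ contains both labels. So for $(s,t)\ne0$, the function $h_{s,t}$ is positive on a set of positive $\rho$-measure. The concave function $\tau rt-\Lambda(h_{s,t})$ therefore tends to $-\infty$ along every ray, and it has a maximizer $(s,t)$. Put $\mu_0=e^{h_{s,t}}\rho$. The first order conditions, together with the invariance of $\mu_0$ under $u\mapsto2\langle v,u\rangle v-u$, give
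$$\int_Aky\,d\mu_0=0,\qquad\int_Aky\,u\,d\mu_0=\tau rv. \tag{7}$$
By (E2) and (5), $H(\mu_0)=J_\tau(r)$. Define
$$F_\nu(a,b)=\frac{\tau}{2\omega}\langle b,Qb\rangle+R_\nu(a+\langle b,u\rangle).$$
By (7), the convex function $F_{\mu_0}$ has zero gradient at $(0,rv)$. So this point is a global minimizer.

Step 2: making the error strict. Let $\zeta$ be Lebesgue measure on $\mathbb B(0,1/(2+2r))\times\{-1\}$, and put $\mu=\mu_0+\epsilon\zeta$. This measure has the required form, and $H(\mu)<z$ for small $\epsilon>0$ by (E2).

We have $R_\zeta(a+\langle b,u\rangle)\ge(1+a)\zeta(k)$, with equality near $(0,rv)$. Hence $F_\mu(a,b)\ge F_\mu(0,rv)$ whenever $a\ge0$. Also $\partial_aF_\mu(0,rv)=\epsilon\zeta(k)>0$. So every minimizer of $F_\mu$ has $a<0$.

The fits $f_j$ are bounded by Lemma 4(b), since $\mu$ has a positive density for both labels. By (3), their objectives converge to $F_\mu$ locally uniformly in $(a,b)$. Every limit point of the fits therefore minimizes $F_\mu$, which proves the claim for $\tau<\infty$.

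Step 3: the case $\tau=\infty$. Use the same construction with $r=0$, $t=0$ and $s$ maximizing $\Psi_0(\cdot,0)$. Then $H(\mu_0)=I_\infty$, the measure $\mu$ is symmetric, and $\mu(ky)=-\epsilon\zeta(k)<0$. Lemma 5 applies with $y^*=-1$. ∎

**Lemma 8.** *Let $z>0$ and let $U\subset\mathcal M$ be an open set containing $\{H\le z\}$. There are $C,\bar\sigma>0$ such that, for all $\ell\ge0$ and $m\ge1$,*
$$\mathbb P\big[\nu_{n,\sigma}\notin U\text{ for some }n\in[2^\ell,2^{\ell+1})\text{ and }\sigma\le\bar\sigma\text{ with }n\sigma^d\ge m\big]\le Ce^{-zm}.$$

*Proof.* The open sets $\{\nu:\nu(h)>\Lambda(h)+z+\epsilon\}$, with $h\in C(\mathcal Z)$ and $\epsilon>0$, cover the complement of $U$. The one with $h\equiv1$ and $\epsilon=1$ has a compact complement, so finitely many of them suffice. It is enough to treat one such set.

For $\theta>1$ let $h^\theta(u,y)=\sup_{1\le\xi\le\theta}h(\xi u,y)$. This function vanishes off $\mathcal Z$, and it tends to $h$ boundedly and almost everywhere as $\theta\downarrow1$. Choose $\theta$, and then $\bar\sigma$, so that
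$$\xi^{-d}(\Lambda(h)+z+\epsilon)\ge\Lambda_{\sigma'}(h^\theta)+z\qquad(1\le\xi\le\theta,\ \sigma'\le\theta\bar\sigma). \tag{8}$$
For fixed $\sigma'$, the inequality $1+x\le e^x$ shows that
$$M_n=\exp\Big(n\sigma'^d\big[\nu_{n,\sigma'}(h^\theta)-\Lambda_{\sigma'}(h^\theta)\big]\Big),\qquad M_0=1,$$
is a nonnegative supermartingale. Hence $\mathbb P[\sup_nM_n\ge e^x]\le e^{-x}$.

Suppose that $\sigma\le\bar\sigma$ and $\sigma\le\sigma'\le\theta\sigma$. Then $\sigma'^d\nu_{n,\sigma'}(h^\theta)\ge\sigma^d\nu_{n,\sigma}(h)$. By (8), the event $\nu_{n,\sigma}(h)>\Lambda(h)+z+\epsilon$ therefore implies $M_n\ge\exp(zn\sigma'^d)$.

Now use the grid $\sigma'_j=\theta^j(m2^{-\ell-1})^{1/d}$. Each admissible pair $(n,\sigma)$ has $\sigma'_{j-1}<\sigma\le\sigma'_j$ for some $j\ge1$, and then $n(\sigma_j')^d\ge m\max\{1,\theta^{jd}/2\}$. Since $m\ge1$, a union bound gives probability at most
$$\sum_{j\ge1}e^{-zm\max\{1,\theta^{jd}/2\}}\le e^{-zm}\sum_{j\ge1}e^{-z(\theta^{jd}/2-1)_+}.$$
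The last series converges. ∎

**Lemma 9.** *Let $\mu=e^h\rho$ with $h$ bounded, and let $U$ be an open neighbourhood of $\mu$. As $\sigma\to0$ and $N=n\sigma^d\to\infty$,*
$$\mathbb P[\nu_{n,\sigma}\in U]\ge\exp(-(H(\mu)+o(1))N).$$

*Proof.* Tilt the law of each observation by the density $e^{h((x-x_0)/\sigma,y)}/(1+\sigma^d\Lambda_\sigma(h))$. Under the tilted law, for every bounded $g$, the variable $\nu_{n,\sigma}(g)$ has mean tending to $\mu(g)$ and variance $O(1/N)$. So the event $\{\nu_{n,\sigma}\in U,\ \nu_{n,\sigma}(h)\le\mu(h)+\epsilon\}$ has tilted probability tending to one. On this event the density of the original law with respect to the tilted law is
$$e^{-N\nu_{n,\sigma}(h)}(1+\sigma^d\Lambda_\sigma(h))^n\ge\exp\big(-N(\mu(h)-\Lambda(h)+\epsilon+o(1))\big).$$
Apply (E2) and let $\epsilon\to0$. ∎

**Proof of Theorem 1.** *Upper bounds.* For (i), fix $0<z<I_0$. Let $U_j$ be the open $1/j$-neighbourhood of the compact set $\{H\le z\}$. For some $j$,
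$$a(\nu,\lambda,\sigma)>0\qquad\text{for all }\nu\in U_j,\ \lambda>0,\ \sigma\le1/j.$$
Otherwise a sequence of counterexamples would have a limit point in $\{H\le z\}$, contradicting Lemma 6 with $\tau=0$.

Apply Lemma 8 to $U_j$. Taking $m=n\sigma_n^d$ and then $z\uparrow I_0$ gives the probability bound. If $\gamma<I_0$, take $z\in(\gamma,I_0)$ and $m=m_\ell$. The bounds are summable in $\ell$, and the Borel–Cantelli lemma completes the proof of (i).

In the setting of (iii), fix $0<z<I_\tau$. In the same way, Lemma 6 gives $j$ such that $a(\nu,\lambda_n,\sigma_n)>0$ for all $\nu\in U_j$ and $n\ge j$. Lemma 8 then gives the upper bound on the error probability, and finitely many errors when $\gamma<I_\tau$.

*Lower bounds.* We treat (ii) and (iii) together. For (ii), put $\tau=\infty$ and read "errs" as "errs for every $\lambda$". Fix $z>I_\tau$ and take $\mu$ from Lemma 7. By that lemma there is $\epsilon>0$ such that, for all large $n$, the LLSVM errs whenever $\operatorname{dist}(\nu_{n,\sigma_n},\mu)<3\epsilon$. Applying Lemma 9 and letting $z\downarrow I_\tau$ proves the limit in (iii).

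Now suppose $I_\tau<z<\gamma$, so that $\sum_\ell e^{-zm_\ell}=\infty$. The event of infinitely many errors is invariant under finite permutations of the sample. By the Hewitt–Savage zero-one law, it suffices to show that it has positive probability.

If $m_\ell\not\to\infty$, the probability $(1-\sigma_n^d\rho_{\sigma_n}(\mathcal Z))^n$ of an empty neighbourhood is bounded away from zero along a subsequence. An empty neighbourhood gives $\hat w=0$, so we are done in this case.

Assume then that $m_\ell\to\infty$, and let $n_\ell$ attain the minimum defining $m_\ell$. Fix a large integer $D$. Restrict $\ell$ to a residue class modulo $D$ on which the series still diverges. Put $\xi_\ell=n_{\ell-D}/n_\ell\le2^{1-D}$ and write
$$\nu_{n_\ell,\sigma_{n_\ell}}=(1-\xi_\ell)\nu'_\ell+\nu''_\ell .$$
Here $\nu'_\ell$ is the local measure of the observations $n_{\ell-D}<i\le n_\ell$, normalized by their own number, and $\nu''_\ell$ is the contribution of the earlier observations. Let
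$$A_\ell=\{\operatorname{dist}(\nu'_\ell,\mu)<\epsilon\},\qquad B_\ell=\{\nu''_\ell(\mathcal Z)<\epsilon\}.$$
For $D$ large enough and all large $\ell$, the following hold.

- On $A_\ell\cap B_\ell$ we have $\operatorname{dist}(\nu_{n_\ell,\sigma_{n_\ell}},\mu)<2\epsilon+2^{1-D}(\mu(\mathcal Z)+\epsilon)\le3\epsilon$, so the LLSVM errs.
- $\mathbb P[B_\ell]\ge1/2$ by Markov's inequality, since $\mathbb E\nu''_\ell(\mathcal Z)=\xi_\ell\rho_{\sigma_{n_\ell}}(\mathcal Z)$.
- $\mathbb P[A_\ell]\ge e^{-zm_\ell}$ by Lemma 9.

The events $A_\ell$ are independent, so infinitely many of them occur almost surely. Moreover $B_\ell$ is independent of $(A_{\ell'})_{\ell'\ge\ell}$. Splitting according to the last index in $[\ell_1,\ell_2]$ at which $A_\ell$ occurs gives
$$\mathbb P\Big[\bigcup_{\ell_1\le\ell\le\ell_2}(A_\ell\cap B_\ell)\Big]\ge\frac12\,\mathbb P\Big[\bigcup_{\ell_1\le\ell\le\ell_2}A_\ell\Big].$$
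Let $\ell_2\to\infty$ and then $\ell_1\to\infty$. Infinitely many errors occur with probability at least $1/2$. ∎

Apart from the constants, the argument also covers local polynomial fits, again without smoothness.

**Proposition 10.** *Assume B1, B2 and $\eta_0<1$. For the LSVM with Mercer kernel $(1+\langle x,x'\rangle)^q$, $q\in\mathbb N$, parts (i) and (ii) of Theorem 1 hold with $I_0$ and $I_\infty$ replaced by some constants in $(0,\infty)$.*

*Proof.* Lemma 4 holds with $\phi(x_0)$ and $g_\sigma^q$ in place of $\bar x_0$ and $g_\sigma$. The fits are now polynomials of degree at most $q$.

Suppose that $\nu_j\to\rho$, $\sigma_j\to0$ and $f_j(0)\le0$. The fits are bounded by Lemma 4(b), and any limit point satisfies $R_\rho(f)\le R_\rho(1)$. The only minimizer of $\eta_0L(t)+(1-\eta_0)L(-t)$ is $t=1$. Hence $f\equiv1$, which contradicts $f(0)\le0$.

So on some neighbourhood of $\rho$ the score is positive for all $\lambda$ and all small $\sigma$. By compactness, this neighbourhood contains $\{H\le z\}$ for some $z>0$. By symmetry, the score is negative near the measure obtained from $\rho$ by flipping the labels. That measure has the form $e^h\rho$ with $h$ bounded. These two facts replace Lemmas 6 and 7 in the proof of Theorem 1. ∎

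## 4 Risk Bounds and Rates of Convergence

Our next result needs neither B1 nor B2. Let $K(\cdot,x_0,\sigma)$ be any measurable function with values in $[0,K_m]$ that vanishes outside $\mathbb B(x_0,\sigma)$, and put $W=K(\cdot,x_0,\sigma)/K_m$. Let $\mathcal G$ consist of the closed half-spaces together with $\emptyset$ and $\mathbb R^d$. Define
$$P_\sigma=\mathbb P[x\in\mathbb B(x_0,\sigma)],\qquad D_\sigma=\inf\{\mathbb E[W(x)\mathbb 1_G(x)]:G\in\mathcal G,\ x_0\in G\}.$$
The quantity $D_\sigma$ is a weighted form of Tukey's half-space depth.

**Theorem 11.** *There is a universal constant $c>0$ with the following property. Let the marginal be arbitrary, let $\sigma\le1$, and suppose $D_\sigma>0$. Suppose that $y^*(2\eta-1)\ge\Delta>0$ almost surely on $\mathbb B(x_0,\sigma)$, for some $y^*\in\{-1,1\}$. Then*
$$\mathbb P\big[y^*\langle\hat w,\bar x_0\rangle\le0\text{ for some }\lambda>0\big]\le\Big(\frac{eP_\sigma}{D_\sigma}\Big)^d\exp(-c\,n\Delta^2D_\sigma).$$

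**Discussion of Theorem 11.** The assumptions of [1] admit some kernels outside B1 and some points that are not regular. Theorem 11 covers them. Their A1 makes $\eta$ continuous, and their A2 and A4 give $D_\sigma\ge c'\sigma^d$ for small $\sigma$. If $\sigma_n\to0$ and $n\sigma_n^d/\ln n\to\infty$, the bound is summable. So the conclusion of their main theorem holds under this condition alone, for all $\lambda$ at once and without their A3.

For the global results, define
$$\mathcal E_n=\int|2\eta(x)-1|\ \mathbb 1[\text{the LLSVM with bandwidth }\sigma_n\text{ errs at }x\text{ for some }\lambda>0]\ p(x)\,dx .$$
This bounds the excess 0-1 risk of the LLSVM classifier, even when $\lambda$ depends on the sample and on the test point.

**Theorem 12.** *Assume B1, and let the marginal have a density $p$.*

*(a) If $\sigma_n\to0$ and $n\sigma_n^d\to\infty$, then $\mathcal E_n\to0$ almost surely.*

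*(b) Suppose that $p$ is supported on $[0,1]^d$ and bounded away from $0$ and $\infty$ there. Suppose that $\eta$ is Hölder of order $\beta\in(0,1]$ on the cube, and that $\mathbb P[0<|2\eta(x)-1|\le t]\le C_0t^\alpha$ for all $t>0$, where $0\le\alpha\le1/\beta$. If $\sigma_n=n^{-1/(2\beta+d)}$, then*
$$\mathbb E\,\mathcal E_n\le Cn^{-\beta(1+\alpha)/(2\beta+d)},$$
*where $C$ depends only on $d$, $k$ and the constants in these assumptions.*

**Discussion of Theorem 12.** Part (a) answers the question of global consistency raised in [1], under that paper's standing assumption of a density. Empty neighbourhoods show that the condition $n\sigma_n^d\to\infty$ cannot be dropped. The rate in (b) is the one that Audibert and Tsybakov [11] proved minimax under their strong density assumption, which also allows supports other than the cube. The bandwidth in (b) is excluded by (1), because $2\beta+d<4d$.

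## 5 Proofs of Proposition 2 and Theorems 11, 12

**Proof of Proposition 2.** (a) Put $\Delta=2\eta_0-1$. For $0\le z\le\Delta/2$,
$$\psi(z)=\cosh z-\Delta\sinh z\le1+z^2-\Delta z\le1-\Delta z/2.$$
The domain of integration in $\Psi_r$ contains half of $\mathbb B$. Taking $s=\Delta/(2k(0))$ and $t=0$ therefore gives the lower bound. The upper bound follows from $\inf\psi=2\sqrt{\eta_0(1-\eta_0)}$. When $k$ is constant on $\mathbb B$, taking $t=0$ and optimizing over $s$ gives the two remaining claims.

(b) By monotonicity, it suffices to prove equality for some finite $\tau$ and strict inequality for some $\tau>0$.

If $r\le1$, then $J_\tau(r)\ge I_\infty$. If $r>1$, the choice $s=0$, $t=1/k(0)$ gives $J_\tau(r)\ge\tau/k(0)-(e-1)p_0V$. So $I_\tau=I_\infty$ once $\tau\ge e\,p_0Vk(0)$.

The function $\Psi_0$ is strictly concave. As in Lemma 7 it has a maximizer, which is of the form $(s^*,0)$ with $s^*>0$. As $r\downarrow1$, we have $\Psi_r\to\Psi_0$ locally uniformly, so the maximizers $(s_r,t_r)$ of $\Psi_r$ tend to $(s^*,0)$.

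Let $z^*>0$ be the minimizer of $\psi$. Since $\int k\,\psi'(s^*k)=0$, we have $s^*\min_{\mathbb B}k\le z^*$, and this minimum is the value of $k$ on the unit sphere. Hence, for $r$ close to $1$, we have $0\le s_rk\le3z^*/2$ on the cap $\mathbb B\cap\{ru_1\ge1\}$.

The function $\psi$ is log-convex, with $\psi(0)=\psi(2z^*)=1>\psi(z^*)$. So $\psi(z)\le e^{-cz}$ on $[0,3z^*/2]$ for some $c>0$. For $r$ close to $1$ it follows that, almost everywhere on the cap,
$$e^{t_rku_1}\psi(s_rk)\le e^{k(|t_r|-cs_r)}<1.$$
Therefore $J_0(r)=\Psi_r(s_r,t_r)<\Psi_0(s_r,t_r)\le I_\infty$. The formula for $J_\tau(r)$ defines a finite convex, hence continuous, function of $\tau\in\mathbb R$. So $J_\tau(r)<I_\infty$ for small $\tau>0$. ∎

For Theorem 11 we use the following published bound.

**Lemma 13** (Li, Long and Srinivasan [12]). *There is a universal constant $C$ with the following property. Let $\mathcal F$ be a suitably measurable class of $[0,1]$-valued functions of pseudo-dimension at most $q$. Let $\epsilon,\delta\in(0,1)$ and $\kappa\in(0,1/4]$. Let $\hat E$ denote the mean over $m\ge C\epsilon^{-2}\kappa^{-1}(q\ln(1/\kappa)+\ln(1/\delta))$ i.i.d. observations. Then, with probability at least $1-\delta$,*
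$$|\hat EF-EF|\le\epsilon(\kappa+\hat EF+EF)\qquad\text{for all }F\in\mathcal F.$$

**Proof of Theorem 11.** Assume $y^*=1$. Let $\delta$ be the claimed bound, which we may assume is less than $1$. Put $D'=D_\sigma/P_\sigma\le1$ and $S(g)=\sum_iy_iW(x_i)g(x_i)$.

Step 1: votes over half-spaces. Let $m$ be the number of observations in the ball. We have
$$nP_\sigma\ge n\Delta^2D_\sigma=c^{-1}\big(d\ln(e/D')+\ln(1/\delta)\big).$$
For small $c$, Chernoff's bound gives $m\ge nP_\sigma/2$ except with probability $\delta/2$. Condition on such an $m$, and let $E$ denote expectation given $x\in\mathbb B(x_0,\sigma)$.

The two classes $\{W\mathbb 1_G\mathbb 1[y=\pm1]:G\in\mathcal G\}$ have pseudo-dimension at most $d+1$. If $c$ is small enough, Lemma 13 applies to each of them with $\epsilon=\Delta/8$, $\kappa=D'/4$ and failure probability $\delta/4$. Its conclusion implies $|\hat EF-EF|\le2\epsilon(\kappa+2EF)$. Writing $e_G=E[W\mathbb 1_G]$, we obtain
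$$\frac{S(\mathbb 1_G)}m\ge\Delta e_G-4\epsilon(\kappa+e_G)=\frac\Delta2e_G-\frac\Delta8D'.$$
With $T=3m\Delta D'/8>0$, this gives
$$S(\mathbb 1_G)\ge T\ \text{ if }x_0\in G,\qquad S(\mathbb 1_G)\ge-T/3\ \text{ for all }G\in\mathcal G. \tag{9}$$

Step 2: (9) excludes an error for every $\lambda$. Let $f(x)=\langle\hat w,\bar x\rangle$, and suppose that $f(x_0)\le0$.

Assume first that $\|\hat w\|\ge1$. The constant function $1$ corresponds to a vector of norm $1$, so its weighted loss is at least that of $f$. Clipping $f$ to $[-1,1]$ shows that
$$L(yf(x))-L(y)\ge y\int_{-1}^1\mathbb 1[f(x)\le t]\,dt.$$
The sets $\{f\le t\}$ contain $x_0$ when $t\ge0$. Summing over the sample and using (9) gives the contradiction
$$0\ge\int_{-1}^1S(\mathbb 1[f\le t])\,dt\ge T-T/3>0.$$

Assume now that $\|\hat w\|<1$. Then $f<1$ on the ball, since $\sigma\le1$. The function $g(x)=\langle\bar x_0,\bar x\rangle/\|\bar x_0\|^2$ takes values in $[1/2,3/2]$ on the ball, and $g(x_0)=1$. By (9),
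$$S(g)=\int_0^{3/2}S(\mathbb 1[g\ge t])\,dt\ge T-T/6>0.$$
Take the one-sided derivative of the objective (2) at $\hat w$ in the direction $\bar x_0/\|\bar x_0\|^2$. The penalty contributes $\lambda f(x_0)/\|\bar x_0\|^2\le0$. The loss of a positive observation in the ball has derivative $-g(x_i)$, because $f(x_i)<1$. The loss of a negative one has derivative at most $g(x_i)$. The total is at most $-K_mS(g)/n<0$, which contradicts optimality. ∎

**Proof of Theorem 12.** (a) We combine Lemma 5 with the bounded difference argument used for kernel estimates in [13]. Write $\nu_n^x$ and $\rho^x$ for the measures $\nu_{n,\sigma_n}$ and $\rho$ at the test point $x$. For $h\in C(\mathcal Z)$ and a cube $\mathcal C$, let
$$T_n=\int_{\mathcal C}\min\{1,|\nu_n^x(h)-\rho^x(h)|\}\,dx.$$
For almost every $x$, the variable $\nu^x_n(h)$ has mean tending to $\rho^x(h)$ and variance $O(1/(n\sigma_n^d))$. Hence $\mathbb ET_n\to0$. Changing one observation changes $T_n$ by at most $2V\|h\|_\infty/n$. McDiarmid's inequality and the Borel–Cantelli lemma give $T_n\to0$ almost surely.

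Fix a sample sequence for which this holds for a countable dense set of functions $h$, including $h\equiv1$, and for a sequence of cubes exhausting $\mathbb R^d$. Then every subsequence has a further subsequence along which $\nu_n^x\to\rho^x$ for almost every $x$. By Lemma 5, the integrand of $\mathcal E_n$ is eventually zero along it at almost every $x$. Dominated convergence gives $\mathcal E_n\to0$ along that subsequence, and hence along the whole sequence.

(b) Write $\sigma=\sigma_n$, $\epsilon=\sigma^\beta=(n\sigma^d)^{-1/2}$ and $\Delta(x)=|2\eta(x)-1|$. Constants may change from line to line. For $x\in(0,1)^d$ let
$$r_j=\min\{\sigma,x^{(j)},1-x^{(j)}\},\qquad\chi(x)=\prod_{j=1}^d(r_j/\sigma).$$
The box centred at $x$ with half-sides $r_j/(2\sqrt d)$ lies in the cube and in $\mathbb B(x,\sigma/2)$. Every half-space containing $x$ contains at least half of this box. So at the test point $x$ we have $D_\sigma\ge c\sigma^d\chi(x)$ and $P_\sigma\le C\sigma^d$.

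Let $\pi(x)$ be the probability of an error at $x$ for some $\lambda$. If $\Delta(x)$ exceeds a suitable multiple of $\epsilon$, then $2\eta-1$ has constant sign and modulus at least $\Delta(x)/2$ on the part of $\mathbb B(x,\sigma)$ in the cube. Theorem 11 then gives
$$\pi(x)\le C\chi(x)^{-d}\exp\big(-c\chi(x)\Delta(x)^2/\epsilon^2\big). \tag{10}$$
After enlarging $C$, this also holds for the remaining $x$.

On $\{\chi=1\}$ we use the peeling argument of [11, Lemma 3.1]. Split this set into $\{\Delta\le\epsilon\}$ and the shells $\{2^{j-1}\epsilon<\Delta\le2^j\epsilon\}$, $j\ge1$. The margin condition and (10) give
$$\int_{\chi=1}\Delta\pi p\le C\sum_{j\ge0}(2^j\epsilon)^{1+\alpha}e^{-c4^j}\le C\epsilon^{1+\alpha}.$$
On $\{\chi<1\}$ we use $\pi\le\pi^{1/(4d)}$ and maximize over $\Delta$ in (10). This gives $\Delta\pi\le C\epsilon\chi^{-3/4}$. Integrating coordinate by coordinate shows that $\int_{\chi<1}\chi^{-3/4}\,dx\le C\sigma$. So this region contributes at most $C\epsilon\sigma=C\epsilon^{1+1/\beta}\le C\epsilon^{1+\alpha}$. ∎

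## 6 Discussion and Open Problems

Over the class of distributions with a density, a vanishing bandwidth alone decides whether the LLSVM is pointwise consistent. Regularization changes only the constant in the error exponent.

Several questions remain. Theorem 1 does not decide the critical case $\gamma=I_\tau$. At noiseless points, where $\eta_0=1$, it gives a sufficient condition that we do not claim is sharp. The exact exponents for polynomial Mercer kernels are unknown. Finally, Theorem 11 applies to singular marginals only at points of positive half-space depth. It therefore gives nothing for data spread over a sphere, and bounds that are uniform in $\lambda$ on curved manifolds will need a different argument.
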